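# Lower bounds for neural network surrogates of parametric obstacle problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convolutional neural networks (CNNs) that imitate an iterative solver approximate the finite element solution of a parametric obstacle problem to accuracy $\varepsilon$ with $O(\log(1/\varepsilon))$ parameters. It is shown that, uniformly in the mesh, this dependence on the accuracy is essentially optimal. For the Laplacian on an $n\times n$ grid and any small $\varepsilon\ge 2^{-n}$, obstacles with two affine parameters are constructed for which the smallest $\varepsilon$-accurate ReLU CNN has $\Theta(\log(1/\varepsilon))$ parameters. For Softplus, ELU and similar activations with weights up to $B$, the lower bound is smaller only by a factor $\log\log(B/\varepsilon)$. The cause lies in the contact sets: one affine parameter produces at most $2n^2+1$ of them, whereas two can produce $2^{cn}$. Lower bounds for the depth of general networks and for the iteration count of active set methods follow as well.

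## 1 Introduction

Obstacle problems model elastic contact, phase transitions and optimal stopping. In the parametric setting, a function $u$ with zero boundary values is sought such that
$$u\ge\varphi,\qquad -\nabla\cdot(\kappa\nabla u)\ge f,\qquad (u-\varphi)\big(\nabla\cdot(\kappa\nabla u)+f\big)=0,$$
where the data depend on a vector $y$. If many values of $y$ are of interest, the solver is often replaced by a neural network.

Eigel, Heiß and Schütte [8] adapt the multi-level CNN of [10] to this task. Their main result [8, Corollary 5.3] states that the discrete solution is approximated to accuracy $\varepsilon$ in $H^1$ with $C\log(1/\varepsilon)$ parameters, where $C$ depends on the grid. Proximal networks attain a comparable rate [14]. Both constructions unroll a linearly convergent iteration. The grid dependence of such iterations is well understood: global rates for monotone multigrid are derived in [3] and sharp ones in [13].

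These results leave open whether a network has to converge linearly at all. The activations in [8] multiply at constant cost, so Newton-type iterations are available, and a size such as $(\log n)^C\log\log(1/\varepsilon)$ on an $n\times n$ grid is conceivable. The usual lower bounds [15, 16] do not exclude this, since they count linear pieces or oscillations along a line in the input space. For fixed $\kappa$, the discrete solution has only $O(n^2)$ linear pieces along any line. For variable $\kappa$ its curvature obstructs ReLU networks, but this already happens without an obstacle and does not obstruct networks that can multiply.

Here a plane of obstacles is used instead of a line. The closest precedent is due to Allman, Lo and McCormick [1], who show that a second parameter makes the number of minimum cuts in a source-sink monotone network exponential. Exponentially long solution paths of other quadratic programs are constructed in [9]. In these works the graph or the matrix is designed for the purpose, whereas here it is the five-point Laplacian. The idea of deriving lower bounds for parallel computation from parametric complexity is Mulmuley's [11]. The treatment of smooth activations borrows Yomdin's device of subdividing and re-expanding to keep degrees bounded [17], and algebraic curves are cut into arcs as by Bombieri and Pila [4].

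Main contributions:

- Obstacles $\varphi_0+y_1\varphi_1+y_2\varphi_2$ with $2^{cn}$ different contact sets are constructed for $\kappa\equiv1$ and $f=0$ (Theorem 3.3).
- For $2^{-n}\le\varepsilon\le\varepsilon_0$, there is a family of this form on which every $\varepsilon$-accurate CNN $\Psi$ has
$$M(\Psi)\ge c\log(1/\varepsilon)\qquad\text{or}\qquad M(\Psi)\ge \frac{c\log(1/\varepsilon)}{\log\log(B/\varepsilon)}$$
parameters. The first bound holds for ReLU with arbitrary weights, the second for the activations named in [8] with weights up to $B$. On the same family, $C\log(1/\varepsilon)$ parameters suffice. No constant depends on the grid (Corollary 5.4).
- Exact solution requires $cn/\log n$ layers for ReLU networks of polynomial width, and as many iterations for active set methods based on linear sign tests (Corollaries 5.5 and 5.6).

## 2 Preliminaries

Let $D=(0,1)^2$ be divided into $(n+1)^2$ equal squares, all cut along parallel diagonals. A P1 function with zero boundary values is identified with its values at the nodes $x=(i,l)\in\{1,\dots,n\}^2$. Here $i$ is the column and $l$ is the row, counted from the top. For $\kappa\equiv1$ the stiffness matrix is
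$$(Av)(x)=4v(x)-\sum_{x'\sim x}v(x'),$$
where the sum runs over the four axial neighbors. The energy $\|v\|_A^2=v^\intercal Av$ is the sum of the squared differences along axial edges. The Poincaré inequality and summation along a column give
$$\|v\|_A\le\|v\|_{H^1}\le2\|v\|_A,\qquad |v(i,l)|\le\sqrt l\,\|v\|_A.\tag{2.1}$$

The maximum norm and its induced matrix norm are denoted by $|\cdot|$, and all distances refer to this norm. The length of a word $\sigma$ over $\{+,-\}$ is $|\sigma|$. Logarithms have base 2. Constants $c,C>0$ are absolute, except that in statements on networks they may depend on the activation function.

## 3 Parametric obstacle problem

**Problem 3.1 (Discrete obstacle problem).** Given $\varphi,f\in\mathbb R^{n\times n}$, find $u$ with $u\ge\varphi$, $Au\ge f$ and $(u-\varphi)(Au-f)=0$ at every node.

The solution is unique, and $\{x:u(x)=\varphi(x)\}$ is its *contact set*. Solving Problem 3.1 is equivalent to finding a fixed point of the projected Richardson step
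$$(\mathcal Rv)(x)=\max\Big\{\varphi(x),\ \tfrac14\Big(f(x)+\sum_{x'\sim x}v(x')\Big)\Big\}.$$
The iterates are denoted by $u^{(m)}=\mathcal R^m\varphi$. For $\lambda>0$, the substitution
$$(\varphi,f)\mapsto\big(\lambda(\varphi-A^{-1}f),\,0\big)\tag{3.1}$$
transforms the solution and all iterates by $v\mapsto\lambda(v-A^{-1}f)$. In particular, it multiplies the gap $u-\varphi$ by $\lambda$.

A standard convexity argument shows that one parameter creates few contact sets.

**Lemma 3.2.** If $\varphi$ and $f$ are affine in one real parameter, at most $2n^2+1$ contact sets occur.

*Proof.* Since $A$ is an M-matrix, $u$ is the least element of $\{v:v\ge\varphi,\ Av\ge f\}$, see [7, Section 3.11]. Hence the gap at each node is a nonnegative convex function of the parameter, and its zero set is an interval. Each node therefore changes its status at most twice. ∎

**Theorem 3.3 (Two parameters).** Let $\Gamma=[-200,200]^2$. There is a constant $C_0$ such that for all integers $k\ge2$ and $n\ge C_0k$ there are obstacles
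$$\varphi_y=\varphi_0+y_1\varphi_1+y_2\varphi_2,\qquad y\in\Gamma,$$
whose solutions $u_y$ for $f=0$ have the following properties.

1. $\|\varphi_y\|_{H^1}\le1$ and $|\varphi_y|\le1$ for all $y\in\Gamma$.
2. $\|u_y^{(m)}-u_y\|_{H^1}\le(3/4)^m$ for all $y\in\Gamma$ and $m\ge0$.
3. At least $2^k$ different contact sets occur.

The next section constructs this family and proves the theorem.

## 4 Construction of the obstacles

The construction is carried out with a load, which is removed at the end by (3.1). It uses an absolute constant $\theta\in(0,1/4]$, chosen small enough for the finitely many conditions that appear below.

### 4.1 Channels and switches

First consider the half-plane $\mathbb Z\times\{1,2,\dots\}$ with zero values in row 0. For $j=1,\dots,k$, a node in column $i$ and row $2j-1$ or $2j$ has *position* $i-2(j-1)\bmod 8$. *Stage* $j$ consists of

- the *gates*, which are the nodes of row $2j-1$ at positions 0 and 4, and
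- the *ring*, which is the whole row $2j$. Its nodes at positions 1 and 3 are *switches*.

The gates of stage $j+1$ lie directly below positions 2 and 6 of ring $j$. The union of all stages is the *channel set* $\mathcal C$. Every node of $\mathcal C$ has at most three neighbors in $\mathcal C$.

```
column mod 8   0 1 2 3 4 5 6 7
row 1          G # # # G # # #       G  gate
row 2          o S * S o o o o       S  switch
row 3          # # G # # # G #       *  ring node at position 2
row 4          o o o S * S o o       o  other ring node
row 5          G # # # G # # #       #  node outside the channel set
```

The obstacle $\psi$ equals $-200$ at the nodes of $\mathcal C$ that are not switches, and $0$ elsewhere. The load $f_y$ equals

- $y_1$ and $y_2$ at the gates of stage 1 with positions 0 and 4, respectively,
- $-\theta^{j-1}$ at position 2 of ring $j$,
- $-800$ at the nodes outside $\mathcal C$ that have a neighbor in $\mathcal C$,
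- $0$ elsewhere.

The *truncated problem* on the $n\times n$ grid is defined by the same rules after restricting $\mathcal C$ to the columns $1,\dots,w$, where $n>\max\{w,2k\}$.

**Lemma 4.1.** Let $y\in\Gamma$, and let $\mathcal S$ be the set of functions that vanish outside $\mathcal C$ and are bounded by 200. For both problems, $\mathcal R$ maps $\mathcal S$ into itself and contracts distances in $\mathcal S$ by the factor $3/4$.

*Proof.* On $\mathcal C$ the load is bounded by 200 and at most three neighbors contribute. This gives the bound and the contraction factor. Outside $\mathcal C$, the load plus the sum over the neighbors is nonpositive and the obstacle is zero. ∎

Since $\psi\in\mathcal S$, each problem has a solution in $\mathcal S$, and the $m$-th iterate is within $400(3/4)^m$ of it.

### 4.2 Backward recursion

Let $v$ be a function on the half-plane that vanishes outside $\mathcal C$ and has period 8 in the column index. For the sign $s=+$ the switch at position 3 is called *closed*, and for $s=-$ the one at position 1. The other switch is *open*. The function $v$ has *type $s$ at stage $j$* if it vanishes at the closed switch and satisfies $Av=f_y$ at all other nodes of the stage.

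Define $z_j=(\rho_j,g_j)\in\mathbb R^2\times\mathbb R^2$ as follows. The values of $v$ at positions 2 and 6 of ring $j$ are $\theta^j\rho_j$, and its values at the gates of stage $j+1$ are $\theta^jg_j$. At the two ends, set $\rho_0=y$ and $g_k=0$.

**Lemma 4.2.** The conditions for type $s$ at stage $j$ determine the values on that stage from $z_j$. They are equivalent to the formulas (4.1) below, mirrored if $s=-$, together with
$$z_{j-1}=H_s(z_j):=b_s+\theta Q_sz_j,$$
where
$$b_+=\begin{pmatrix}52\\-56\\14\\-15\end{pmatrix},\qquad Q_+=\begin{pmatrix}194&-1&-52&0\\-210&195&56&-56\\ 209/4&-1/4&-14&0\\-225/4&209/4&15&-15\end{pmatrix}.$$
The vector $b_-$ and the matrix $Q_-$ arise by exchanging rows 1 and 2 as well as rows 3 and 4.

*Proof.* Let $s=+$, write $(a_1,a_2,a_3,a_4)=\theta z_j$, and let $\theta^{j-1}r_i$ be the ring value at position $i$. Then $r_2=a_1$, $r_6=a_2$ and $r_3=0$. The equations at positions $2,1,7,6,5$ give in turn
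$$\begin{aligned}
r_1&=1+4a_1-a_3,\\
r_0&=4r_1-r_2=4+15a_1-4a_3,\\
r_7&=\tfrac14(r_0+r_6)=1+\tfrac{15}4a_1+\tfrac14a_2-a_3,\\
r_5&=4r_6-r_7-a_4=-1-\tfrac{15}4a_1+\tfrac{15}4a_2+a_3-a_4,\\
r_4&=4r_5-r_6=-4-15a_1+14a_2+4a_3-4a_4.
\end{aligned}\tag{4.1}$$
The equations at positions 0 and 4 and at the gates read
$$g_{j-1}=(4r_0-r_1-r_7,\ 4r_4-r_5),\qquad \rho_{j-1}=4g_{j-1}-(r_0,r_4).\tag{4.2}$$
Inserting (4.1) yields $H_+$. The reflection $i\mapsto4-i \bmod 8$ fixes positions 2 and 6, exchanges the switches and exchanges the gates. This gives the case $s=-$. ∎

### 4.3 Cells in the parameter domain

The maps $H_\pm$ do not depend on $k$. For a word $\sigma=s_1\dots s_m$ of any length, let $Y_\sigma(z)$ denote the first two components of $H_{s_1}\circ\dots\circ H_{s_m}(z)$, and set $\Phi_\sigma(\xi)=Y_\sigma(\xi,0)$.

**Lemma 4.3.** The affine map $\Phi_\sigma$ is invertible. There is a matrix $\Sigma_\sigma$ with $|\Sigma_\sigma|\le1$ such that
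$$Y_\sigma=\Phi_\sigma\circ\pi_\sigma,\qquad \pi_\sigma(\rho,g)=\rho-\Sigma_\sigma g.$$

*Proof.* For the empty word take $\Sigma_\sigma=0$. Otherwise, write the linear part of $Y_\sigma$ as $\theta^m(U\rho+Vg)$ and suppose that $U\rho+Vg=0$. Run the recursion without the loads at position 2. This produces a periodic function with values $\rho$ at positions 2 and 6 of ring $m$ and values $g$ below them. It vanishes at the closed switches and satisfies $Av=0$ at all other nodes of the stages $1,\dots,m$.

Its maximal modulus $\mu$ on these stages obeys $4\mu\le3\max\{\mu,|g|\}$, so $|\rho|\le\mu\le|g|$. Taking $g=0$ shows that $U$ is invertible. Then $\Sigma_\sigma=-U^{-1}V$ has norm at most 1. ∎

Define the *cell* $E_\sigma=\Phi_\sigma(\Gamma)$ and its *enlargement* $E_\sigma^*=\Phi_\sigma(2\Gamma)$. These are parallelograms, and the cell of the empty word is $\Gamma$. The cells $E_{\sigma\sigma'}$ with $|\sigma'|=m$ are the *descendants of generation $m$* of $E_\sigma$.

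**Lemma 4.4 (Geometry of the cells).** For sufficiently small $\theta$, the following holds for every word $\sigma$.

1. $E^*_{\sigma+}$ and $E^*_{\sigma-}$ are disjoint subsets of $E_\sigma$.
2. In the coordinates $\xi=\Phi_\sigma^{-1}(y)$, a descendant of generation $m$ has diameter at most $400\,\theta^{0.9m}$, and its enlargement contains its $200\,\theta^m$-neighborhood.
3. No line meets all four sets $E^*_{\sigma ss'}$, $s,s'\in\{+,-\}$.

The last property extends from lines to algebraic curves, with a loss that is polynomial in the degree. Set $\beta=(4/3)^{1/16}$.

**Lemma 4.5 (Curves meet few cells).** Let $P\ne0$ be a polynomial on $\mathbb R^2$ of degree at most $q$, where $q\ge1$. For every $\sigma$ and $m\ge0$, the fraction of descendants of generation $m$ of $E_\sigma$ that contain a zero of $P$ is at most $Cq^3\beta^{-2m}$.

Both lemmas are proved in Appendix A.1.

### 4.4 The family on the finite grid

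*Proof of Theorem 3.3.* Let $\omega\in\{+,-\}^k$ and $y=\Phi_\omega(\xi)$ with $\xi\in\Gamma$. Set $z_k=(\xi,0)$ and $z_{j-1}=H_{\omega_j}(z_j)$. Since $|b_\pm|=56$ and $|Q_\pm|=517$, all $|z_j|$ are at most 200 for small $\theta$. Lemma 4.2 yields a periodic function $v$ of type $\omega_j$ at every stage $j$.

By (4.1), its values on ring $j$ are $\theta^{j-1}$ times
$$(4,1,0,0,-4,-1,0,1)+O(\theta)$$
or the mirror image of this vector. Hence $v\in\mathcal S$, the value at the open switch is at least $\frac34\theta^{j-1}$, and the neighbors of the closed switch sum to at most $-3\theta^{j-1}$. It follows that $\mathcal Rv=v$, so $v$ is the solution on the half-plane.

Choose an integer $t\le Ck$ with $800(3/4)^t\le\theta^k$, and let $u$ solve the truncated problem with $w=2t+10$. A Richardson step only reads neighboring nodes, so the $t$-th iterates of the two problems agree in the columns $t+1,\dots,t+10$. By Lemma 4.1, $|u-v|\le\theta^k$ in these columns.

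Let $x_j$ be the node of ring $j$ with position 1 in the columns $t+2,\dots,t+9$. If $\omega_j=+$, then $u(x_j)\ge\frac12\theta^{j-1}$. If $\omega_j=-$, the values of $u$ at the neighbors of $x_j$ have a negative sum, so $u(x_j)=0=\psi(x_j)$. The contact set therefore determines $\omega$, which proves property 3.

The data $\psi$ and $f_y$ have $O(k^2)$ nonzero entries, all bounded by 800 and located in the first $2k+1$ rows. By (2.1),
$$\|\psi\|_A\le Ck,\qquad \|A^{-1}f_y\|_A=\sup_{\|v\|_A=1}f_y^\intercal v\le Ck^{5/2}.$$
The function $A^{-1}f_y$ is discrete harmonic below row $2k+1$, so the maximum principle and (2.1) give $|A^{-1}f_y|\le Ck^3$. Moreover, $u^{(m)}-u$ is supported on $O(k^2)$ nodes, and hence $\|u^{(m)}-u\|_{H^1}\le Ck(3/4)^m$. Properties 1 and 2 now follow from (3.1) for
$$\varphi_y=\lambda(\psi-A^{-1}f_y),\qquad\lambda=ck^{-3}.\qquad∎$$

With $\gamma=\lambda\theta^{k-1}/10$, the proof also shows that for $|\omega|=k$ and $y\in E_\omega$,
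$$(u_y-\varphi_y)(x_k)\ \begin{cases}\ge5\gamma&\text{if }\omega_k=+,\\=0&\text{if }\omega_k=-.\end{cases}\tag{4.3}$$
From now on $C_0$ is taken so large that also $\sqrt{2k}\,2^{-C_0k}\le\gamma$ for all $k\ge2$.

## 5 Convolutional neural networks

**Definition 5.1 (Network).** A network with activation $\tau$ has an input layer 0 and $L\ge1$ further layers. A unit in layer $\ell$ applies $\tau$ or the identity to an affine combination of at most $F_\ell\ge1$ units from earlier layers. The outputs are designated units.

In a CNN, each layer is a convolution of earlier channels, possibly strided, dilated or transposed. This includes U-nets. The number $M(\Psi)$ counts the kernel entries and biases of every layer separately. A unit reads no more values than its layer has kernel entries, so
$$L\le\sum_{\ell=1}^L F_\ell\le M(\Psi).\tag{5.1}$$
A residual connection raises $F_\ell$ by one and only affects constants.

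**Assumption 5.2 (Activation function).** There is an integer $K\ge1$ such that $|\tau(0)|\le K$ and $\tau$ is $K$-Lipschitz. Moreover, for every integer $p\ge2$, at most $Kp$ breakpoints divide $\mathbb R$ into intervals on each of which $\tau$ is within $2^{-p}$ of a polynomial of degree at most $Kp$.

This holds for Softplus, ELU and SELU, the examples named in [8], and also for SiLU, GELU and tanh. On each half-line outside $[-Cp,Cp]$, these functions are within $2^{-p}$ of an affine function. On each remaining interval between consecutive integers, they extend holomorphically to the unit disc around the midpoint with bound $Cp$. A Taylor polynomial of degree $O(p)$ then has the required accuracy.

### 5.1 Limits of expressivity

The input of the network is the obstacle. The proof only uses that all inputs are affine in $y$ and bounded by 1. The coefficient, the load and a copy of the obstacle as initial guess may therefore be supplied as well, as is done in [8].

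**Theorem 5.3 (Lower bound).** Consider the family constructed for Theorem 3.3, and let a network $\Psi$ satisfy
$$\|\Psi(\varphi_y)-u_y\|_{H^1}\le2^{-C_0k}\qquad\text{for all }y\in\Gamma.$$

1. If $\tau$ is piecewise linear with finitely many pieces, then $\sum_{\ell=1}^L\log(2F_\ell)\ge ck$.
2. If $\tau$ satisfies Assumption 5.2 and all weights and biases have modulus at most $B\ge2$, then $\sum_{\ell=1}^L\log(F_\ell\,k\log B)\ge ck$.

Appendix A.2 contains the proof. The idea is to follow a random chain of nested cells until a given unit is close to a polynomial. By Lemma 4.5, each layer costs only a few generations, whereas (4.3) forces the output to use almost $k$ of them.

**Corollary 5.4 (Optimal size of CNNs).** Let $2^{-n}\le\varepsilon\le\varepsilon_0:=2^{-2C_0}$. There is a family as in Theorem 3.3 for which the following holds, with accuracy measured in $H^1$ uniformly over $\Gamma$.

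1. Every $\varepsilon$-accurate ReLU CNN has $M(\Psi)\ge c\log(1/\varepsilon)$.
2. Under Assumption 5.2, every $\varepsilon$-accurate CNN with weights and biases bounded by $B\ge2$ has $M(\Psi)\ge c\log(1/\varepsilon)/\log\log(B/\varepsilon)$.
3. For ReLU, Softplus, ELU and SELU there is an $\varepsilon$-accurate CNN with $M(\Psi)\le C\log(1/\varepsilon)$ and $B\le Cn/\varepsilon^2$.

*Proof.* Take $k=\lfloor\log(1/\varepsilon)/C_0\rfloor$. Then $k\ge2$, $n\ge C_0k$ and $\varepsilon\le2^{-C_0k}$. The first two claims follow from Theorem 5.3, (5.1) and $\log(k\log B)\le2\log\log(B/\varepsilon)$.

For the third claim, the Richardson iteration is unrolled as in [8]. The gaps $d^{(m)}=u^{(m)}-\varphi$ satisfy
$$d^{(0)}=0,\qquad d^{(m+1)}=\max\big\{0,\ d^{(m)}-\tfrac14A(d^{(m)}+\varphi)\big\}.$$
Each step is one ReLU convolution with two input channels and $3\times3$ kernels. By Theorem 3.3, $m\le C\log(1/\varepsilon)$ steps give accuracy $\varepsilon/2$.

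For the other three activations, a fixed multiple of $\tau(\mu\,\cdot)/\mu$ is uniformly within $C/\mu$ of ReLU. The step is nonexpansive in the maximum norm, so this replacement adds an $H^1$ error of at most $Cnm/\mu$. It remains to choose $\mu=2Cnm/\varepsilon$. ∎

The lower bounds apply in particular to networks that are accurate on all normalized obstacles. Taking $\varepsilon=2^{-n}$ rules out every size bound $(\log n)^C(\log(1/\varepsilon))^{1-\delta}$ with $\delta>0$. Under Assumption 5.2, this is so even if $\log B$ may grow polynomially in $n$ and $\log(1/\varepsilon)$.

**Corollary 5.5 (Depth).** In the setting of Corollary 5.4, an $\varepsilon$-accurate ReLU network with $L$ layers and $F_\ell\le W$ satisfies $2W\ge\varepsilon^{-c/L}$. For large $n$, an exact ReLU representation of $\varphi\mapsto u$ therefore requires $L\ge cn/\log(2W)$.

*Proof.* Theorem 5.3 gives $L\log(2W)\ge c\log(1/\varepsilon)$. For the second claim take $\varepsilon=2^{-n}$. ∎

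### 5.2 Active set methods

Consider a method that works in $t\ge1$ rounds. In each round it determines the signs of at most $W$ affine functions of the obstacle, which may depend arbitrarily on all earlier signs. It returns an affine function of the obstacle, again selected by the signs. Linear solves are thus free.

The primal-dual active set method has this form with $W=n^2$. Its slow peeling of the contact set is analyzed in [12]. The next result applies to every update rule of this form, including rules that use coarse grids.

**Corollary 5.6.** If such a method is $\varepsilon$-accurate on the family of Corollary 5.4, then $t\ge c\log(1/\varepsilon)/\log(2W)$. For large $n$, solving Problem 3.1 exactly takes at least $cn/\log(2W)$ rounds in the worst case.

The proof is given at the end of Appendix A.2.

### 5.3 Role of the hypotheses

**Remark 5.7 (Accuracy).** Some relation between $\varepsilon$ and $n$ is necessary in Theorem 5.3. On a fixed grid, $\varphi\mapsto u$ is continuous and piecewise linear, so a finite ReLU network represents it exactly [2].

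**Remark 5.8 (Activation).** Theorem 5.3 cannot hold with unrestricted weights for all activations admitted by [8, Assumption 5.1]. That assumption asks for nonzero curvature at one smooth point and for rescalings that converge uniformly to ReLU.

Let $\varsigma$ be the bounded activation of [18], which is $t/(1+|t|)$ for $t<0$ and a triangular wave for $t\ge0$. One fixed $\varsigma$-architecture approximates every continuous function on a square arbitrarily well [18]. The function $\tau=\mathrm{ReLU}+\varsigma$ is admitted in [8], and $\tau(t)-\tau(\mu t)/\mu\to\varsigma(t)$ uniformly as $\mu\to\infty$. Since $A\varphi_y=\lambda(A\psi-f_y)$, the parameter $y$ is an affine function of at most ten inputs. Bounded depth and bounded $F_\ell$ thus give any accuracy for this $\tau$.

## 6 Conclusion

The logarithmic dependence on the accuracy in [8] reflects the complexity of the discrete obstacle problem itself. Two affine parameters generate exponentially many contact sets, and a network can distinguish them only a few generations per layer. On the constructed family, the unrolled Richardson iteration is optimal up to a constant for ReLU, and up to a doubly logarithmic factor for Softplus, ELU and SELU.

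The bounds concern the discrete solution in the worst case. They are most informative when $\varepsilon$ is smaller than every fixed power of the mesh size. The obstacles vary on the scale of the mesh, and the constants have not been optimized. It remains open whether the doubly logarithmic factor and the weight bound can be removed for Softplus.

## Appendix A: Proofs of the lower bounds

### A.1 Cells and algebraic curves

*Proof of Lemma 4.4.* Write $\pi=\pi_\sigma$ and $\Sigma=\Sigma_\sigma$. Lemma 4.3 gives
$$\Phi_\sigma^{-1}\Phi_{\sigma s}(\xi)=\pi b_s+\theta\,\pi Q_s(\xi,0).\tag{A.1}$$
Let $(\rho,g)=Q_s(\xi,0)$. The upper left $2\times2$ block of $Q_s$ has an inverse of norm $404/37620$, so $|\rho|\ge93|\xi|$. The linear parts of (4.1) and (4.2) give $4|g|\le|\rho|+29|\xi|$, so $|g|\le|\rho|/2$. Together with the row sums of $Q_s$, this yields
$$|\xi|\le|\pi Q_s(\xi,0)|\le600|\xi|.\tag{A.2}$$

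Put $e=b_+-b_-=(108,-108,29,-29)$. Then $|\pi b_\pm|\le71$ and $|\pi e|\ge79$. By (A.1) and (A.2), property 1 holds for small $\theta$.

A composition of $m$ maps of the form (A.1) multiplies distances by a factor between $\theta^m$ and $(600\theta)^m$. Property 2 follows once $600\theta\le\theta^{0.9}$.

For property 3, compute $Q_+e=(19552,-40492,5264,-10848)$. The matrix $J=I-\frac{29}{108}\Sigma$ satisfies $|J^{-1}|\le2$, and hence $|\det J|\ge\frac14$. Moreover,
$$\pi e=J\begin{pmatrix}108\\-108\end{pmatrix},\qquad \pi Q_+e=J\begin{pmatrix}19552\\-40492\end{pmatrix}-\Sigma\zeta\quad\text{with }|\zeta|\le25.$$
Since $|J^{-1}\Sigma\zeta|\le50$, it follows that
$$|\det(\pi e,\pi Q_+e)|\ge\tfrac14\cdot108\,(20940-100)>1.$$
In the coordinates of $E_\sigma$, any point of $E^*_{\sigma ss'}$ has the form $\xi_{ss'}=\pi b_s+\theta\pi Q_sb_{s'}+O(\theta^2)$, with an absolute constant in the remainder. Therefore
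$$\det(\xi_{++}-\xi_{-+},\ \xi_{++}-\xi_{+-})=\theta\det(\pi e,\pi Q_+e)+O(\theta^2).$$
This is nonzero for small $\theta$, uniformly in $\sigma$, so the three points are not collinear. ∎

**Lemma A.1.** Let $P\ne0$ have degree at most $q$. Its zero set in $\Gamma$ is a union of at most $Cq^3$ points and arcs. Each arc is the graph, over an interval of one coordinate axis, of a smooth function $\chi$ with $|\chi'|\le1$ and monotone $\chi''$.

*Proof.* It suffices to treat a real irreducible factor $R$ of degree $d\ge2$ that has real zeros. Let $R_1,R_2$ be its partial derivatives. Neither of $R_1\pm R_2$ vanishes identically, since otherwise $R$ would be an irreducible polynomial in one linear form and have no real zeros. By Bézout's theorem [6], $R$ has $O(d^2)$ zeros that satisfy $R_1^2=R_2^2$ or lie on $\partial\Gamma$. Remove them.

For a local graph over the first axis, implicit differentiation gives $\chi'''=N/R_2^5$ with a polynomial $N$ of degree at most $5d$. If $R$ divides $N$, then $\chi'''\equiv0$. Otherwise, remove the $O(d^2)$ common zeros of $R$ and $N$. Proceed likewise for the second axis.

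On each remaining component, either $|R_1|<|R_2|$ or the reverse inequality holds throughout. The component is therefore a graph of the required kind, and it ends at removed points. At most $4d$ components end at any one point, because a nearby horizontal or vertical line contains at most $d$ zeros of $R$. Hence there are $O(d^3)$ components. ∎

*Proof of Lemma 4.5.* Work in the coordinates of $E_\sigma$. The fraction in question does not increase with the generation. It is thus enough to bound it by $Cq^3(3/4)^{m/2}$ in generation $4m$, for $m\ge1$.

Apply Lemma A.1. From each arc, cut off the parts over the two end intervals of length $\theta^m$, which may exhaust the arc. By Lemma 4.4, different cells of generation $m$ are more than $200\theta^m$ apart. Each end part and each of the points thus meets at most one of them. Together they account for a fraction of at most $Cq^32^{-m}$.

On the rest of an arc, $|\chi''|\le2\theta^{-m}$. Otherwise, by monotonicity of $\chi''$, the slope would change by more than 2 on an adjacent interval of length $\theta^m$.

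Suppose that this rest meets a cell $E$ of generation $3m$, and take its tangent at a point in $E$. By Taylor's theorem, all its points in $E$ lie within
$$\theta^{-m}\big(400\,\theta^{2.7m}\big)^2=400^2\,\theta^{4.4m}\le\theta^{4m}$$
of the tangent, provided $400^2\theta^{0.4}\le1$. If it meets a cell of generation $4m$ inside $E$, the tangent therefore meets the enlargement of that cell.

By repeated use of properties 1 and 3 in Lemma 4.4, a line meets at most a fraction $(3/4)^{\lfloor m/2\rfloor}$ of these enlargements. Averaging over $E$ and summing over the arcs completes the proof. ∎

### A.2 Networks

Let $\omega$ be an infinite sequence of independent, uniformly distributed signs, and let $\omega|m$ be its first $m$ letters. Given $\sigma$ and $P$ as in Lemma 4.5, let $X$ be the least $m$ such that $E_{\sigma(\omega|m)}$ contains no zero of $P$. Then $\mathbb P(X>m)\le Cq^3\beta^{-2m}$, and so
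$$\mathbb E\,\beta^X\le1+\sum_{m\ge0}\beta^{m+1}\,\mathbb P(X>m)\le Cq^3.\tag{A.3}$$

**Lemma A.2.** Let $p\ge1$. If a polynomial $P$ of degree at most $p$ satisfies $|P(y)-u_y(x_k)|\le2\gamma$ on $E_\sigma$, then $\beta^{|\sigma|}\ge cp^{-3}\beta^k$.

*Proof.* Assume $|\sigma|\le k-1$, as the claim is trivial otherwise. By (4.3), the polynomial $P(y)-\varphi_y(x_k)-\frac52\gamma$ takes both signs on every cell of word length $k-1$ inside $E_\sigma$. These cells are convex, so each contains a zero. Lemma 4.5 gives $1\le Cp^3\beta^{-2(k-1-|\sigma|)}$, which implies the claim. ∎

*Proof of Theorem 5.3.* All units are regarded as functions of $y\in\Gamma$.

**Step 1: degree and tolerances.** In case 1, set $p=1$ and $\eta_\ell=0$ for all $\ell$.

In case 2, it may be assumed that $\sum_\ell\log(2F_\ell)\le k$, since otherwise there is nothing to prove. Then $L\le k$ and $F_\ell\le2^k$. Put
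$$G=2^{k+2}KB,\qquad\eta_\ell=\gamma\,G^{\ell-L},\qquad p=\lceil\log(2G^L/\eta_0)\rceil.$$
The inputs are bounded by 1 and $|\tau(t)|\le K(1+|t|)$, so the units of layer $\ell$ are bounded by $G^\ell$. Since $\log(1/\gamma)\le Ck$, it holds that $p\le Ck(k+\log B)$, and thus
$$\log(2p)\le C\log(k\log B).\tag{A.4}$$

Call a unit $v$ of layer $\ell$ *resolved* on a cell if it is within $\eta_\ell$ of a polynomial of degree at most $p$ there. It is then resolved on all descendants. Let $T_v$ be the least $m$ such that $v$ is resolved on $E_{\omega|m}$. This is a stopping time, and $T_v=0$ for the inputs. It will be shown by induction that every unit $v$ of layer $\ell$ satisfies
$$\mathbb E\,\beta^{T_v}\le\prod_{j=1}^{\ell}(2p)^CF_j.\tag{A.5}$$

**Step 2: selecting a piece of the activation.** Let $S$ be the maximum of $T_{v'}$ over the at most $F_\ell$ units $v'$ read by $v$. Then $S$ is a stopping time and
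$$\mathbb E\,\beta^S\le\sum_{v'}\mathbb E\,\beta^{T_{v'}}.\tag{A.6}$$
In particular, $S$ is almost surely finite. Condition on the word $\sigma=\omega|S$. The later letters remain independent and uniform.

On $E_\sigma$, the affine combination formed by $v$ is approximated by a polynomial $P$ of degree at most $p$. The error is zero in case 1 and at most $2^kB\eta_{\ell-1}$ in case 2. If $v$ applies the identity, it is already resolved. Otherwise,
$$|v-\tau\circ P|\le\eta_\ell/4\quad\text{on }E_\sigma,$$
and $v$ is again resolved if $P$ is constant.

For nonconstant $P$, let $t_i$ be the breakpoints of $\tau$, taken from Assumption 5.2 in case 2. The nonzero polynomial $\prod_i(P-t_i)$ has degree at most $Cp^2$. By (A.3), a cell $E$ without zeros of this product is reached after $X$ further letters, where the conditional expectation of $\beta^X$ is at most $Cp^6$. Since $E$ is connected, $P(E)$ lies in a single interval between breakpoints. In case 1, the unit $v$ is affine on $E$ and hence resolved.

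**Step 3: reducing the degree.** In case 2, compose $P$ with the polynomial that approximates $\tau$ on this interval. This gives a polynomial $R$ of degree at most $q=Kp^2$ with
$$|v-R|\le\eta_\ell/4+\eta_0\quad\text{on }E.$$
In particular, $|R|\le2G^L$ on $E$.

Pass to the coordinates in which $E$ is $\Gamma$. Markov's inequality [5] states that $\max|h'|\le q^2\max|h|$ on $[-1,1]$ for univariate polynomials $h$ of degree at most $q$. Applied along coordinate lines, it bounds each partial derivative of $R$ of order $j$ by $2G^Lq^{2j}$ on $\Gamma$.

By Lemma 4.4, all descendants of $E$ of some fixed generation $m_1\le C\log(2p)$ have diameter at most $1/(4q^2)$. On each of them, $R$ differs from a Taylor polynomial of degree $p$ by at most $2G^L2^{-p}\le\eta_0$. Since $\eta_\ell/4+2\eta_0\le\eta_\ell$, the unit $v$ is resolved there.

In both cases $T_v\le S+X+m_1$, with $X$ or $m_1$ set to zero where the corresponding step is not needed. Hence $\mathbb E\beta^{T_v}\le(2p)^C\,\mathbb E\beta^S$. Together with (A.6), this proves (A.5).

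**Step 4: the output.** Let $v$ be the output at the node $x_k$, which lies in row $2k$. By (2.1) and the choice of $C_0$, it differs from $u_y(x_k)$ by at most $\gamma$. Since all $\eta_\ell\le\gamma$, Lemma A.2 applies on every cell on which $v$ is resolved. Consequently,
$$cp^{-3}\beta^k\le\mathbb E\,\beta^{T_v}\le\prod_{\ell=1}^L(2p)^CF_\ell.$$
Taking logarithms and using $L\ge1$ proves case 1 and, with (A.4), case 2. ∎

*Proof of Corollary 5.6.* Let $S_j$ be the least $m$ such that all tests of the first $j$ rounds have constant outcomes on $E_{\omega|m}$, so that $S_0=0$. On $E_{\omega|S_j}$, the tests of the next round are fixed affine functions of $y$. The product of the nonconstant ones has degree at most $W$. By (A.3),
$$\mathbb E\beta^{S_{j+1}}\le CW^3\,\mathbb E\beta^{S_j}.$$
The output is affine on $E_{\omega|S_t}$ and has error at most $\gamma$ at $x_k$. Lemma A.2 gives $c\beta^k\le(CW^3)^t$, which is the first claim. The second follows with $\varepsilon=2^{-n}$. ∎
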